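# Approximating Optimal Binary Decision Trees with a Single Harmonic Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Adler and Heeringa that the greedy algorithm is a $(\ln n+1)$-approximation for the decision tree (DT) problem. The proof replays the greedy splits cheapest first. In this order the textbook analysis of greedy set cover applies to the pairs of items, so one averaging step and one harmonic sum give the theorem. We also recover the same ratio for tests with weights. Finally, we extend the argument to items with weights and to tests with many outcomes.

## 1 Introduction

The input to the decision tree (DT) problem consists of a set $X$ of $n$ items and a collection of binary tests, such that any two items disagree on some test. A solution is a binary tree with a test at each internal node. Each item descends from the root according to its test results, and must end at a leaf of its own. The cost of the tree is the sum of the depths of the items, and we write $\mathcal C^*$ for the minimum cost. Computing $\mathcal C^*$ is NP-hard [10]. Adler and Heeringa [1] showed that the greedy algorithm, which always splits the items as evenly as it can, builds a tree of cost at most $(\ln n+1)\mathcal C^*$.

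Here we give a simpler proof of that theorem, for the same algorithm, every $n$, and every way of breaking ties. The proof uses no outside results. We do not revisit the hardness results of [1].

The greedy algorithm has been analyzed many times. Kosaraju, Przytycka and Borgstrom [13] proved the ratio $O(\log n)$, and Dasgupta [6] proved $4\ln n$. Li, Liang and Mussmann [14] obtained $6\log n/\log(\mathcal C^*/n)$ by a much longer argument based on min-sum set cover. Their bound is asymptotically better than $\ln n+1$, but does not imply it for every $n$. Cicalese et al. [5] give short analyses of a different greedy strategy. Two recent papers which aim at simplicity treat more general problems, and reach the ratios $8(\ln n+1)$ [18] and, with another algorithm, $7.3\log_2 n$ [17]. The simplest earlier proof of the ratio $\ln n+1$ that we know is the original one.

That proof begins by charging the cost of each greedy split to the pairs of items it separates. It then regroups the charges by the nodes of an optimal tree. Each charge is bounded by two terms, one for each item of the pair, using the intersections of a greedy node with the children of an optimal node. Finally, for every optimal node and every item below it, the items in the opposite child are put in a suitable order and a harmonic sum is taken.

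We keep the first step and drop the others. The new ingredient is to carry out the greedy splits cheapest first across the whole tree, which does not change the tree. When $k$ pairs are left, the next split then charges at most $\mathcal C^*/k$ per pair. The optimal tree is used once, as a whole, to prove this inequality.

Several of the ideas have earlier sources. The charges are those of [1]. The summation is the standard one for greedy set cover [4, 11, 15]. For a single set of items, our inequality and the monotonicity behind it are due to Dasgupta [6], and were generalized by Guillory and Bilmes [9]. Both papers use them in an induction over subtrees, which loses a constant factor. We instead apply them to all current leaves at once. Growing a tree best leaf first, while measuring progress over all leaves, is familiar from the work of Kearns and Mansour [12] on learning.

Section 2 proves the theorem. Sections 2.1 and 2.2, which that proof does not need, treat weights and multiway tests. Section 3 closes with two open problems.

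## 2 Approximating DT

Applying a test to a set $S$ of items *splits* it into two parts, say of sizes $a$ and $b$. The split *costs* $|S|=a+b$, since it adds one to the depth of each item in $S$. The cost of a tree is thus the total cost of its splits. The split *separates* the $ab$ pairs of items that have one member in each part. Its *price* is its cost per separated pair,

$$\frac{a+b}{ab}=\frac1a+\frac1b, \tag{1}$$

which we take to be infinite if no pair is separated. The most even split of $S$ is the one of lowest price, so the greedy algorithm can be written as in Figure 1.

```
GREEDY-DT(S)
1  if |S| = 1 then return a leaf labeled with the item of S
2  choose any test of lowest price on S, and let S0, S1 be its parts
3  return a node with this test and subtrees GREEDY-DT(S0), GREEDY-DT(S1)
```

**Fig. 1.** The greedy algorithm in terms of prices.

**Theorem 1 (Adler and Heeringa [1]).** *On any instance $X$ with $n$ items, the cost $\mathcal C$ of the tree returned by* GREEDY-DT$(X)$ *satisfies $\mathcal C\le(\ln n+1)\,\mathcal C^*$.*

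*Proof.* For $n=1$ both costs are zero, so assume $n\ge2$. Then $\mathcal C^*\ge n$. Every greedy split has $a,b\ge1$, and so has price at most 2.

Fix the greedy tree and replay its splits one at a time, starting from the root. At each moment the current leaves partition $X$ into *blocks*, and a pair *remains* if its two items share a block. Among the blocks with two or more items, always split next one whose greedy split has the lowest price.

*Claim.* If $k\ge1$ pairs remain, then the price $c$ of the next split is at most $\mathcal C^*/k$.

*Proof.* By the greedy rule and our choice of order, no test has price below $c$ on any block. The same is true on any subset of a block, because removing items cannot decrease (1).

Now send each block, by itself, down an optimal tree. Every item follows its usual path, so the resulting splits cost $\mathcal C^*$ in total. Every item reaches its own leaf, so these splits separate all $k$ remaining pairs. Each split acts on a subset of a block, so it costs at least $c$ times the number of pairs it separates. Hence $\mathcal C^*\ge ck$. □

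Charge each pair the price of the greedy split that separates it. The charges add up to $\mathcal C$. Number the pairs from the last separated to the first, breaking ties arbitrarily. Just before pair $j$ is separated at least $j$ pairs remain, so its charge is at most $\min(2,\mathcal C^*/j)$. This bound is nonincreasing in $j$, and there are fewer than $n^2/2$ pairs. Therefore

$$\mathcal C\;\le\;\sum_{j=1}^{\binom n2}\min\Big(2,\frac{\mathcal C^*}{j}\Big)\;\le\;\int_0^{n/2}2\,dt+\int_{n/2}^{n^2/2}\frac{\mathcal C^*}{t}\,dt\;=\;n+\mathcal C^*\ln n\;\le\;(\ln n+1)\,\mathcal C^*.\qquad\square$$

### 2.1 Tests with Weights

Suppose each test has a nonnegative weight, and each item pays the total weight of the tests on its path. A split made by a test of weight $w$ now costs $w(a+b)$. Its price is again its cost per separated pair, and GREEDY-DT still chooses a test of lowest price.

Prices are no longer bounded by 2. To find a substitute for this bound, we borrow a second step from [1] and group the pairs by the optimal node that separates them.

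**Theorem 2 (Adler and Heeringa [1]).** *The bound $\mathcal C\le(\ln n+1)\,\mathcal C^*$ also holds when the tests have weights.*

*Proof.* Replay the greedy splits and charge the pairs as before. Fix an internal node of an optimal tree. Let $T$ be its test, $w$ the weight of $T$, $Z$ the set of items that reach the node, and $z=|Z|$. Call the pairs separated at this node *$Z$-pairs*. There are fewer than $z^2/2$ of them.

Suppose that $k\ge1$ of the $Z$-pairs remain and that the next greedy split has price $c$. As in the Claim, $T$ has price at least $c$ on every subset of a block. Applying $T$ to the two items of one remaining $Z$-pair shows that $c\le2w$. Applying $T$ to $B\cap Z$ for every block $B$ costs $wz$ in total and separates the $k$ remaining $Z$-pairs, so $ck\le wz$. Thus

$$c\le w\min(2,\,z/k). \tag{2}$$

A split that lowers $k$ to $k'$ charges the $Z$-pairs $c(k-k')$, which by (2) is at most $w\int_{k'}^{k}\min(2,z/t)\,dt$. Their total charge is therefore at most

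$$w\int_0^{z^2/2}\min(2,\,z/t)\,dt\;=\;wz\,(1+\ln z). \tag{3}$$

Now sum over the internal nodes of the optimal tree. Each pair is counted once, the terms $wz$ add up to $\mathcal C^*$, and $z\le n$ at every node. □

### 2.2 Items with Weights and Multiway Tests

Adler and Heeringa ask for an analysis that also handles weights on the items. Let item $x$ have weight $p_x>0$, which multiplies the cost of its path. Scale the weights so that the smallest is 1, and let $W$ be their sum. Tests keep their weights, and may now have any number of outcomes.

Give the pair $\{x,y\}$ the weight $p_xp_y$. Suppose a test of weight $w$ splits a set into parts of weights $a_1,\dots,a_r$, and put

$$s=\sum_i a_i,\qquad q=\sum_{i<j}a_ia_j .$$

The split costs $ws$ and separates pairs of total weight $q$. Its price is $ws/q$, or infinite if $q=0$. Choosing a test of lowest price at every node is the algorithm of Guillory and Bilmes [9], who proved the ratio $12\ln W$.

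**Theorem 3.** *With weighted items and weighted multiway tests, the greedy tree satisfies $\mathcal C\le(\ln W+1)\,\mathcal C^*$.*

*Proof.* We first check that removing items still cannot lower a price. For $s>0$,

$$\frac{\partial}{\partial a_i}\,\frac qs=\frac{s(s-a_i)-q}{s^2}\ge0,$$

because every term of $q$ occurs in the expansion of $s(s-a_i)$.

Charge each pair its weight times the price of the greedy split that separates it. The charges again add up to $\mathcal C$. Now follow the proof of Theorem 2, with $z$ the weight of $Z$ and $k$ the weight of the remaining $Z$-pairs. Initially $k\le z^2/2$.

Applying $T$ to one remaining $Z$-pair $\{x,y\}$ gives $c\le w(1/p_x+1/p_y)\le2w$. Applying it to all the sets $B\cap Z$ gives $ck\le wz$. So (2) holds, and since $z\ge1$, the total charge to the $Z$-pairs is bounded by (3). Summing over the optimal tree and using $z\le W$ completes the proof. □

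Related greedy analyses give leading constant 2 when the tests have equal weights [7] and 4 when the items do [2]; see the table in [18]. Golovin and Krause [8] stated the ratio $\ln W+1$ as a consequence of a general theorem on adaptive submodular cover. Nan and Saligrama [16] later found an error in the proof of that theorem, and its corrected version gives the square of the ratio.

## 3 Open Problems and Discussion

Adler and Heeringa compare DT with $n$ interacting set cover problems, one for each item. The proof above shows that a single one is enough for the analysis. Its elements are the pairs of items, and its sets are the splits of subsets of $X$. Every decision tree is a cover, and the greedy tree, replayed cheapest first, is a greedy cover. A universe of about $n^2/2$ elements would ordinarily give a ratio near $2\ln n$. The factor 2 disappears because the last $n/2$ pairs cost at most $n$ altogether.

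The first open problem is to find an equally short proof of the tight asymptotic ratio $O(\log n/\log\log n)$ of the greedy algorithm without weights [14]. Our Claim allows the blocks the full cost $\mathcal C^*$ at every moment of the replay, so a sharper argument would have to save there.

The second concerns weighted items, where $W$ may be far larger than $n$. In that setting a ratio of $o(\log n)$ is NP-hard to achieve [3], while a different greedy rule achieves $8(\ln n+1)$ [18]. We do not know whether the ratio $\ln n+1$ can be reached in polynomial time.

## References

1. M. Adler and B. Heeringa. Approximating optimal binary decision trees. *Algorithmica*, 62(3–4):1112–1121, 2012. Our references to its hardness results and discussion are to the preliminary version of the same title.
2. H. Al-Thani, Y. Cui, and V. Nagarajan. Minimum cost adaptive submodular cover. arXiv:2208.08351, 2024.
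3. V. T. Chakaravarthy, V. Pandit, S. Roy, P. Awasthi, and M. K. Mohania. Decision trees for entity identification: Approximation algorithms and hardness results. *ACM Transactions on Algorithms*, 7(2), 2011.
4. V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4(3):233–235, 1979.
5. F. Cicalese, T. Jacobs, E. Laber, and M. Molinaro. On greedy algorithms for decision trees. In *ISAAC*, 2010.
6. S. Dasgupta. Analysis of a greedy active learning strategy. In *NIPS*, pages 337–344, 2004.
7. H. Esfandiari, A. Karbasi, and V. Mirrokni. Adaptivity in adaptive submodularity. In *COLT*, pages 1823–1846, 2021.
8. D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research*, 42:427–486, 2011. Corrected version: arXiv:1003.3967, 2017.
9. A. Guillory and J. Bilmes. Average-case active learning with costs. In *ALT*, pages 141–155, 2009.
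10. L. Hyafil and R. L. Rivest. Constructing optimal binary decision trees is NP-complete. *Information Processing Letters*, 5(1):15–17, 1976.
11. D. S. Johnson. Approximation algorithms for combinatorial problems. *Journal of Computer and System Sciences*, 9(3):256–278, 1974.
12. M. Kearns and Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. *Journal of Computer and System Sciences*, 58(1):109–128, 1999.
13. S. R. Kosaraju, T. M. Przytycka, and R. Borgstrom. On an optimal split tree problem. In *WADS*, pages 157–168, 1999.
14. R. Li, P. Liang, and S. Mussmann. A tight analysis of greedy yields subexponential time approximation for uniform decision tree. In *SODA*, pages 102–121, 2020.
15. L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Mathematics*, 13(4):383–390, 1975.
16. F. Nan and V. Saligrama. Comments on the proof of adaptive stochastic set cover based on adaptive submodularity and its implications for the group identification problem in "Group-based active query selection for rapid diagnosis in time-critical situations". *IEEE Transactions on Information Theory*, 63(11), 2017.
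17. M. Szyfelbein. Simpler logarithmic approximation algorithms for the optimal decision tree and adaptive set cover. arXiv:2604.12036, version of October 2026.
18. Z. Zhuo and V. Nagarajan. A simple approximation algorithm for optimal decision tree. arXiv:2505.15641, 2025.
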